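# Closed-Loop Analysis of Online POMDP Search: A Quadratic Law and Its Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Online POMDP algorithms such as AEMS search until the bounds at the current belief are within $\epsilon$ of each other, act, and search again. Their analysis concerns this certified gap. We ask how much reward the agent actually loses. We prove that for every finite POMDP with discount $\gamma<1/2$ and almost every reward function, the loss is $O(\epsilon^2)$, whatever the search heuristic. No margin, density or mixing assumption is needed, and the exponent 2 is optimal. The threshold $1/2$ is also optimal. For every $\gamma>1/2$ and $\delta>0$, we construct a POMDP in which the search can lose $\Omega(\epsilon^{1+\delta})$ on an open set of rewards. The cause is a tie between two actions that no small change of the rewards can break, and for almost every reward such ties are the only obstruction. The quadratic law holds at every discount for problems with suitably periodic rewards, and for stopping, inspection and replacement problems.

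## 1 Introduction

Online search selects actions in a Partially Observable Markov Decision Process (POMDP) by refining offline bounds on a tree of reachable beliefs [1, 2]. Ross, Pineau and Chaib-draa [1] proved that their Anytime Error Minimization Search (AEMS) brings the gap at the root below any $\epsilon>0$. Their experiments report both the reduction of this gap and the return of the agent, but their theory addresses only the former. Later guarantees for tree search likewise bound the loss by a quantity linear in the accuracy reached [3, 4]. Yet an error in value is harmless unless it changes the action. It is therefore natural to ask how the loss really scales with $\epsilon$ on a fixed POMDP.

Faster rates are known under additional hypotheses. Farahmand [5] and Hu, Kallus and Uehara [6] obtain them from a margin condition, which says that nearly tied actions are rare. Related results use curvature or smoothness [7, 8]. The authors of [6] suggest that a quadratic rate is typical in continuous spaces. They prove the required margin when the state has a bounded density and the action values are linear or have suitably separated derivatives. In a finite POMDP, however, the belief has a purely atomic distribution, which itself depends on the decision boundaries. In a finite MDP one can create a margin by perturbing the reward of every state-action pair [9], but a belief MDP has infinitely many states and only finitely many reward parameters.

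In this paper we obtain a margin from the convexity of the optimal value in the reward. We bound the loss by second differences of this function, which are quadratically small almost everywhere. The argument needs competing actions to lead to different discounted state-action frequencies. This always holds when $\gamma<1/2$, and it holds at every discount in several classical families. For every $\gamma>1/2$ it can fail on an open set of rewards, and the quadratic law can fail with it. As a by-product, generic rewards make the optimal action unique in all POMDPs if and only if $\gamma\le1/2$. To our knowledge, these are the first such results that do not assume a margin or regularity of the value function.

Our convexity argument is a relative of the isolation lemma [10] and of winner-gap bounds [11], which concern finite sets of solutions. Comparing discounted action counts, for small discounts or restarting actions, is familiar from the indexability of restless bandits [12]. Our counterexample uses the multinacci numbers, known for producing exact overlaps in Bernoulli convolutions (see [13] for background).

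## 2 Background: POMDP

We consider a POMDP $(S,A,\Omega,T,R,O,\gamma)$ with finite $S,A,\Omega$, discount $0<\gamma<1$ and initial belief $b_0$. We write $P(o|b,a)$ for the observation probability, $\tau(b,a,o)$ for the updated belief and $R(b,a)$ for the expected reward. Let $\mathcal B$ be the closure of the set of beliefs reachable from $b_0$. "Almost every reward" refers to Lebesgue measure on $\mathbb R^{S\times A}$, with the rest of the model fixed. Constants in $O(\cdot)$ may depend on the model and the reward.

A deterministic policy maps finite observation sequences to actions. The *occupancy* of a policy $\pi$ started at $b$ is the vector $x^\pi(b)$ with entries

$$x^\pi(b)(s,a)=\sum_{t\ge0}\gamma^t\Pr(s_t=s,\ a_t=a).$$

It is linear in $b$, and $V^\pi(b)=\langle R,x^\pi(b)\rangle$. Hence

$$F(R)=V^*(b_0)=\max_\pi\langle R,x^\pi(b_0)\rangle$$

is convex in $R$. Let $g(b,a)=V^*(b)-Q^*(b,a)$, and let $\pi^*(b)$ be the first action, in a fixed order, with $g(b,a)=0$. Telescoping the Bellman equation gives

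$$V^*(b_0)-V^\pi(b_0)=\mathbb E^\pi\sum_{t\ge0}\gamma^t g(b_t,a_t).\tag{1}$$

## 3 Online Search in Closed Loop

The search uses bounded functions $L\le V^*\le U$. In a finite tree $\mathcal T$, we set $L_{\mathcal T}=L$ on the fringe. At expanded nodes,

$$L_{\mathcal T}(b,a)=R(b,a)+\gamma\sum_oP(o|b,a)L_{\mathcal T}(\tau(b,a,o)),\qquad L_{\mathcal T}(b)=\max_aL_{\mathcal T}(b,a).$$

The bound $U_{\mathcal T}$ is defined in the same way. We assume that $L$ is *monotone*, meaning that expanding a fringe node never decreases its lower bound. The Blind bound used in [1] has this property.

---
**Algorithm 1** An $\epsilon$-search agent

At each time step:

1. Expand finitely many nodes, by any rule, so that the root $b$ is expanded and $U_{\mathcal T}(b)-L_{\mathcal T}(b)\le\epsilon$.
2. Execute an action $a$ maximizing $L_{\mathcal T}(b,a)$, and observe $o$.
3. Keep the subtree rooted at $\tau(b,a,o)$.

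---

AEMS1, AEMS2 and complete lookahead are all of this form when run to precision $\epsilon$. We define $\Lambda(\epsilon)$ as the supremum of the loss (1) over all $\epsilon$-search agents, that is, over all bounds and expansion rules. We say that the *quadratic law* holds if $\Lambda(\epsilon)=O(\epsilon^2)$ as $\epsilon\to0$.

The law has a direct computational meaning. Complete lookahead of depth $D$ certifies a gap of $O(\gamma^D)$, so under the law it loses only $O(\gamma^{2D})$. A small target loss then needs half the depth prescribed by the certificate, up to an additive constant, and hence about the square root of the number of nodes.

## 4 The Loss of the Executed Policy

We first relate the loss to the frequency of difficult decisions. A belief is an *$\epsilon$-close call* if at least two actions satisfy $g(b,a)\le\epsilon$. Let $\sigma$ be the first time at which $\pi^*$ meets one, and put

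$$p(\epsilon)=\mathbb E^{\pi^*}[\gamma^\sigma],\qquad\gamma^\infty=0.$$

**Theorem 1.** *In any POMDP, $\Lambda(\epsilon)\le\epsilon\,p(\epsilon)$.*

*Proof.* Let $v_t$ be the lower bound at the root when the agent acts at time $t$, so that $v_t\ge V^*(b_t)-\epsilon$. The subtree is kept, and further expansions cannot decrease its lower bound. Conditionally on the past, we therefore have

$$v_t\le R(b_t,a_t)+\gamma\,\mathbb E[v_{t+1}].$$

Since the $v_t$ are bounded, iterating shows that the agent's expected return from time $t$ is at least $V^*(b_t)-\epsilon$.

In particular $g(b_t,a_t)\le\epsilon$, so the agent follows $\pi^*$ before the first close call. From that time on it loses at most $\epsilon$, discounted by $\gamma^\sigma$. $\square$

The first step is the usual argument for monotone bounds (compare [14]). Without monotonicity or tree reuse we still have $g(b_t,a_t)\le\epsilon$, and (1) bounds the loss by $\epsilon p(\epsilon)/(1-\gamma)$.

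We note that $\Lambda(\epsilon)=o(\epsilon)$ for every reward. Only finitely many beliefs are reachable within $n$ steps, so for small $\epsilon$ the first $n$ actions are optimal and the loss is at most $\gamma^n\epsilon$. The question is whether a power of $\epsilon$ can be gained.

### 4.1 Close Calls and Curvature

Let $\Phi$ be a finite family of nonzero functions $f:S\times A\to\{0,1\}$, called *features*. The *coordinate features* are the indicators of single pairs. For a feature $f$, put

$$W_f=\max_\pi\langle f,x^\pi(b_0)\rangle,\qquad D_f(R,\eta)=F(R+\eta f)+F(R-\eta f)-2F(R).$$

We say that $R$ is *$(\kappa,\epsilon)$-separated* by $\Phi$ if every $\epsilon$-close call $b\in\mathcal B$ admits a feature $f\in\Phi$ and policies $\pi^+,\pi^-$ such that

$$V^{\pi^+}(b)+V^{\pi^-}(b)\ge2V^*(b)-\epsilon,\tag{2}$$

$$\langle f,\ x^{\pi^+}(b)-x^{\pi^-}(b)\rangle\ge\kappa.\tag{3}$$

A *standard pair* at a close call consists of $\pi^*$ and a policy that plays a different action with $g(b,a)\le\epsilon$ and then follows $\pi^*$. A standard pair satisfies (2) in either order.

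**Lemma 1.** *If $R$ is $(\kappa,\epsilon)$-separated by $\Phi$, then*

$$\epsilon\,p(\epsilon)\le\sum_{f\in\Phi}D_f(R,2\epsilon/\kappa).$$

*Proof.* For each reachable close call $b$, choose $f_b,\pi_b^+,\pi_b^-$ satisfying (2) and (3). Let

$$p_f=\mathbb E^{\pi^*}\big[\gamma^\sigma\,\mathbf 1\{\sigma<\infty,\ f_{b_\sigma}=f\}\big],$$

so that $\sum_fp_f=p(\epsilon)$. For each $f$, define two policies $\pi_f^\pm$ that follow $\pi^*$ until time $\sigma$. If $f_{b_\sigma}=f$ they then switch to $\pi_{b_\sigma}^\pm$, and otherwise they continue with $\pi^*$. Their occupancies $x^\pm$ from $b_0$ satisfy

$$\langle R,x^++x^-\rangle\ge2F(R)-\epsilon p_f,\qquad\langle f,x^+-x^-\rangle\ge\kappa p_f.$$

Since $F(R\pm\eta f)\ge\langle R\pm\eta f,x^\pm\rangle$, we obtain $D_f(R,\eta)\ge(\eta\kappa-\epsilon)p_f$. Take $\eta=2\epsilon/\kappa$ and sum over $f$. $\square$

All close calls assigned to one feature are exploited by a single pair of policies. This is why the number of reachable beliefs does not enter.

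**Lemma 2.** *For every $R$ and $f$, and all $\eta>0$,*

$$\int_{\mathbb R}D_f(R+yf,\eta)\,dy\le W_f\,\eta^2.$$

*Moreover, $D_f(R,\eta)=O(\eta^2)$ as $\eta\to0$ for almost every $R$.*

*Proof.* The function $h(y)=F(R+yf)$ is convex with slopes in $[0,W_f]$. Its second derivative is thus a measure $\mu$ of mass at most $W_f$, and

$$D_f(R+yf,\eta)=\int(\eta-|z-y|)_+\,d\mu(z).$$

Integrating in $y$ gives the first claim. The right side is also at most $\eta\,\mu([y-\eta,y+\eta])$. This is $O(\eta^2)$ for almost every $y$, because the right derivative of $h$ is monotone and hence differentiable almost everywhere. Fubini's theorem, applied to the lines parallel to $f$, gives the second claim. $\square$

**Theorem 2.** *Fix a family of features $\Phi$.*

*(a) For almost every $R$, the following holds. If there is $\kappa>0$ such that $R$ is $(\kappa,\epsilon)$-separated for all small $\epsilon$, then $p(\epsilon)=O(\epsilon)$ and the quadratic law holds.*

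*(b) Let $R=R_0+\sum_f\xi_ff$, where $R_0$ is arbitrary and the $\xi_f$ are independent with densities bounded by $\phi$. If $R$ is almost surely $(\kappa,\epsilon)$-separated, then the loss bound of Theorem 1 satisfies*

$$\mathbb E_\xi[\epsilon\,p(\epsilon)]\le\frac{4\phi\,\epsilon^2}{\kappa^2}\sum_fW_f.$$

*Proof.* Part (a) combines Theorem 1, Lemma 1 and the second claim of Lemma 2. For (b), condition on all the variables except $\xi_f$. The first claim of Lemma 2 gives $\mathbb E\,D_f(R,\eta)\le\phi W_f\eta^2$, and Lemma 1 concludes. $\square$

The estimate $p(\epsilon)=O(\epsilon)$ has its own interpretation. Suppose that an episode ends with probability $1-\gamma$ after each step. With probability $1-O(\epsilon)$, an $\epsilon$-search agent then executes exactly the actions of $\pi^*$ throughout the episode.

### 4.2 Conditions for the Quadratic Law

An *unbreakable tie* consists of a belief $b\in\mathcal B$ and two deterministic policies that are optimal at $b$, have different first actions, and have the same occupancy. These two policies have equal value under every reward function.

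**Corollary 1.** *For every $\gamma$ and almost every $R$, the quadratic law holds or there is an unbreakable tie.*

*Proof.* Use the coordinate features. If the hypothesis of Theorem 2(a) fails, then for each $n$ there is a $(1/n)$-close call in $\mathcal B$ with a standard pair whose occupancies differ by less than $1/n$ in every coordinate.

The set $\mathcal B$ is compact, as is the set of deterministic policies in the product topology. The occupancy is jointly continuous in the belief and the policy, since its series converges uniformly. A convergent subsequence thus yields two policies with equal occupancies and different first actions. By (2) and the continuity of $V^*$, both are optimal at the limiting belief. $\square$

We say that a POMDP has *period $k$* if $S$ is partitioned into $S_0,\dots,S_{k-1}$, the belief $b_0$ is supported on $S_0$, and every transition leads from $S_j$ to $S_{j+1\bmod k}$. Every POMDP has period 1.

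**Corollary 2.** *If $\gamma<1/2$, the quadratic law holds for almost every reward. The same is true for any POMDP of period $k$ with $\gamma^k<1/2$.*

*In that setting, let $R_0$ be arbitrary, and let $R(s,a)=R_0(s,a)+\xi_{j,a}$ for $s\in S_j$, where the $\xi_{j,a}$ are independent with densities bounded by $\phi$. Then for every $\epsilon>0$,*

$$\mathbb E_\xi[\epsilon\,p(\epsilon)]\le\left(\frac{1-\gamma^k}{1-2\gamma^k}\right)^2\frac{4|A|\phi}{1-\gamma}\,\epsilon^2.$$

*Proof.* Let $f_{j,a}$ be the indicator of $S_j\times\{a\}$. Then $W_{f_{j,a}}=\gamma^j/(1-\gamma^k)$, and these numbers sum to $|A|/(1-\gamma)$.

A close call in $\mathcal B$ is supported on a single class $S_j$. Take a standard pair and let $a$ be the first action of one member. That member collects at least 1 from $f_{j,a}$. The other can collect from $f_{j,a}$ only at times $k,2k,\dots$, hence at most $\gamma^k/(1-\gamma^k)$. Every reward is therefore separated with $\kappa=(1-2\gamma^k)/(1-\gamma^k)$, and Theorem 2 applies. $\square$

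This bound does not depend on $|S|$, $|\Omega|$ or $R_0$. Any POMDP whose rewards vary with period $k$ fits the corollary once the time modulo $k$ is added to the state. For $\gamma=0.95$, any $k\ge14$ suffices.

We next call an action $a$ *renewing* if $\tau(b,a,o)$, whenever defined, is a belief $b_{a,o}$ that does not depend on $b$. Actions that stop the process, reset the state or reveal it are renewing.

**Corollary 3.** *If all actions but at most one are renewing, the quadratic law holds for every $\gamma$ and almost every reward.*

*Proof.* In a standard pair, at least one member starts with a renewing action $a$. Put $\psi(o)=1-\gamma\,\mathbb E[\gamma^\theta]\in[0,1]$, where $\theta\ge0$ is the first time that $\pi^*$ plays $a$ when started at $b_{a,o}$.

For either member of the pair, let $\theta_1,\theta_2,\dots$ be the successive times at which it plays $a$, set to $\infty$ when there are no more. Then $\gamma^{\theta_1}=\sum_j(\gamma^{\theta_j}-\gamma^{\theta_{j+1}})$. Given the history through the observation $o$ that follows time $\theta_j$, the $j$-th term has mean $\gamma^{\theta_j}\psi(o)$. The member's occupancy $x$ therefore satisfies

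$$\mathbb E[\gamma^{\theta_1}]=\sum_sx(s,a)\sum_oP(o|s,a)\psi(o).$$

The left side is 1 for one member and at most $\gamma$ for the other. The coefficients of $x(s,a)$ lie in $[0,1]$ and are the same for both. Some coordinate thus differs by at least $\kappa=(1-\gamma)/|S|$, and Theorem 2(a) applies. $\square$

This covers the dynamics of the Tiger problem [15], sequential testing and change detection with one sensor, and maintenance with perfect inspection and replacement.

Finally, we consider problems that are solved exactly by deterministic finite-state controllers.

**Corollary 4.** *For given $T$ and $O$, there is a countable set $\Gamma\subset(0,1)$ with the following property. If $\gamma\notin\Gamma$, the quadratic law holds for almost every reward for which some finite set of controllers contains an optimal one for each belief.*

*Proof.* For controllers $\pi,\pi'$ with first actions $a\ne a'$, let $Z(\gamma)$ be the $|S|\times|S|$ matrix with entries

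$$Z(\gamma)_{s,s'}=x^\pi(\delta_s)(s',a)-x^{\pi'}(\delta_s)(s',a),$$

where $\delta_s$ is the point mass at $s$. It is analytic for $|\gamma|<1$, and $Z(0)=I$. Its determinant therefore has countably many zeros. Let $\Gamma$ collect the zeros in $(0,1)$ over the countably many pairs of controllers.

Under the hypothesis, each $Q^*(b,a)$ is attained by playing $a$ and then selecting one of the given controllers according to the observation. These composite policies form a finite set of controllers, which supplies a pair with different first actions satisfying (2) at every close call. The finitely many matrices $Z(\gamma)$ involved are invertible. Hence $\|bZ(\gamma)\|_\infty$ is bounded below by some $\kappa>0$ over all beliefs $b$, which gives (3) for a coordinate feature. $\square$

## 5 Counterexamples

We now show that neither the threshold nor the exponent in Corollary 2 can be improved. Both examples use the fact that uneven search effort can decide a close call.

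**Lemma 3.** *Let $R\ne0$. For every small $\epsilon$, time $t$ and action $a$, some $\epsilon$-search agent plays $a$ at time $t$ whenever $g(b_t,a)\le\gamma\epsilon/5$. Its offline bounds are constants independent of $\epsilon$.*

*Proof.* Take $C=2\|R\|_\infty/(1-\gamma)$, $L=-C$ and $U=C$. Then $L$ is monotone and $C/2\le V^*-L\le2C$. Let $D$ be the least integer with $2C\gamma^D\le\epsilon$. At every step the agent completes its tree to depth $D$. At time $t$ it also completes the part below $a$ to a depth $D'$ with $2C\gamma^{D'}\le\gamma\epsilon/20$.

If $g(b_t,a)\le\gamma\epsilon/5$, then for every $a'\ne a$,

$$L_{\mathcal T}(b_t,a')\le V^*(b_t)-\gamma^DC/2<V^*(b_t)-\gamma\epsilon/4\le L_{\mathcal T}(b_t,a).\qquad\square$$

### 5.1 Ties That Rewards Cannot Break

**Theorem 3.** *For every $\gamma>1/2$ and $\delta>0$, there is a POMDP with two actions and three observations, and a nonempty open set of rewards, such that each of these rewards has $\Lambda(\epsilon)\ge c\,\epsilon^{1+\delta}$ for some $c>0$ and all small $\epsilon$.*

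*Proof.* The positive root of

$$\beta+\beta^2+\dots+\beta^m=1\tag{4}$$

decreases to $1/2$ as $m$ grows. Choose $m\ge2$ with $\beta\le\gamma$. The actions are $+$ and $-$, and $z$ denotes either sign.

*The gadget.* There are counter states $c_1^z,\dots,c_m^z$, locked states $\ell_1^z,\dots,\ell_{m+1}^z$, and an absorbing state $\bot$. From a counter or locked state, the process moves to $\bot$ with probability $1-\beta/\gamma$. Otherwise it moves as follows.

- Action $z$ takes $c_j^z$ to $c_{j+1}^z$ for $j<m$, and takes $c_m^z$ to $\ell_1^{-z}$.
- Action $-z$ takes $c_j^z$ to $c_1^{-z}$.
- Either action takes $\ell_j^z$ to $\ell_{j+1}^z$ for $j\le m$, and takes $\ell_{m+1}^z$ to $\ell_1^{-z}$.

The observation is *stop* in $\bot$ and *play* in the other gadget states. Discounting and survival together give weight $\beta^i$ to step $i$ of play.

The base reward $R_0$ is $-1$ for action $-z$ in any $\ell_j^z$ and for action $-$ in $\bot$. It is zero elsewhere. Define the belief $\bar b$ by $\bar b(c_j^\pm)=\beta^j/2$, which has total mass 1 by (4). Let $w^+$ be the policy that plays the sequence

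$$+\ \big(-^{\,m+1}\ +^{\,m+1}\big)^\infty,$$

and let $w^-$ play the opposite sequence. Both play $+$ once *stop* is observed.

*Step 1: the two policies have the same occupancy from $\bar b$.* Run $w^+$ and condition on survival. At time 1 the state is $\ell_1^-$ with probability $\beta^m/2$, and $c_j^+$ with probability $\beta^{j-1}/2$. By (4), the mass remaining on the counters is $1/(2\beta)$. This mass is in $c_j^-$ at time $j+1$.

At time $m+2$ all the mass is in $\ell_1^+$, and it stays in phase with $w^+$ from then on. In particular, $w^+$ is never penalized, from any initial counter state. The counter occupancies are as follows.

| Pair | Time of visit | Occupancy |
|---|---|---|
| $(c_j^+,+)$ and $(c_j^-,+)$ | $0$ | $\beta^j/2$ each |
| $(c_j^+,-)$ | $1$ | $\beta\cdot\beta^{j-1}/2=\beta^j/2$ |
| $(c_j^-,-)$ | $j+1$ | $\beta^{j+1}/(2\beta)=\beta^j/2$ |

These are invariant under exchanging the signs. The discounted flows from the counters into $\ell_1^+$ and $\ell_1^-$ are therefore equal. The locked cycle is symmetric, and only action $z$ is played in $\ell_j^z$, so the locked occupancies are invariant as well.

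Exchanging signs fixes $\bar b$ and turns the sequence of $w^+$ into that of $w^-$. The two policies also have the same occupancy at $\bot$. Hence

$$x^{w^+}(\bar b)=x^{w^-}(\bar b).\tag{5}$$

*Step 2: the first action forces the rest.* Suppose that $\|R-R_0\|_\infty<r$, where $r=(1-\gamma)\beta^m/8$. Let $b$ be any belief on the counters with $b(c_m^\pm)\ge\beta^m/4$. We claim that

$$Q^*(b,z)=V^{w^z}(b).\tag{6}$$

Action $+$ is optimal in $\bot$, and the observation is constant during play, so it suffices to compare action sequences. Consider one that starts with $z$ and first departs from $w^z$ at time $i\ge1$.

The surviving mass that started in $c_m^z$ is locked at time $i$ and is penalized. Under $R_0$ the sequence thus has value at most $-\beta^i\beta^m/4$, while $w^z$ has value 0. The two policies differ only from time $i$ on, and only if play lasts until then. Replacing $R_0$ by $R$ therefore changes their difference by less than $2r\beta^i/(1-\gamma)=\beta^i\beta^m/4$. This proves (6).

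By (5) and (6), both actions are optimal at $\bar b$ for every reward in this open cube.

*Step 3: approaching the tie.* Let $v=(\beta^m/4)(\delta_{c_m^+}-\delta_{c_m^-})$ and $\lambda=(\gamma/2)^{1/\delta}$. Add two states $u_0,u_1$, with base reward zero and common observation *wait*, and start in $u_1$. Transitions from these states ignore the action.

- With probability $1/2$ the process keeps waiting. In that case $u_0$ stays in place, while $u_1$ stays with probability $\lambda$ and otherwise moves to $u_0$.
- With probability $1/2$ it enters the gadget, with distribution $\bar b$ from $u_0$ and $\bar b+v$ from $u_1$.

The gadget is entered at time $t+1$ with probability $2^{-t-1}$, and the belief is then $d_t=\bar b+\lambda^tv$. By (5), (6) and linearity in the belief,

$$Q^*(d_t,+)-Q^*(d_t,-)=\lambda^tG(R),\qquad G(R)=\langle R,\ x^{w^+}(v)-x^{w^-}(v)\rangle.$$

From $c_m^+$, the pair $(c_m^+,+)$ has occupancy 1 under $w^+$ and $\beta^{m+1}$ under $w^-$. From $c_m^-$, neither policy visits it. Hence the linear functional $G$ is nonzero. Our open set consists of the rewards in the cube with $G(R)\ne0$.

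Let $a$ be the worse action at the beliefs $d_t$, and let $t$ be the least index with $\lambda^t|G(R)|\le\gamma\epsilon/5$. Then $\lambda^t=\Theta(\epsilon)$. Applying Lemma 3 at time $t+1$, and then (1), gives

$$\Lambda(\epsilon)\ge(\gamma/2)^{t+1}\lambda^t|G(R)|=\frac\gamma2\,|G(R)|\,(\lambda^t)^{1+\delta}\ge c\,\epsilon^{1+\delta}.\qquad\square$$

For $\gamma\ge(\sqrt5-1)/2$ we may take $m=2$, and the example has 13 states. In a finite MDP, almost every reward makes the optimal action unique at any discount. For POMDPs the construction gives an exact threshold.

**Corollary 5.** *The following holds if and only if $\gamma\le1/2$: in every POMDP with discount $\gamma$, almost every reward has a unique optimal action at each reachable belief.*

*Proof.* For $\gamma>1/2$, start the gadget at $\bar b$.

Now let $\gamma\le1/2$. There are countably many reachable beliefs, so it suffices to treat one belief $b$. The convex function $R\mapsto V^*(b)$ is differentiable almost everywhere. Where it is, all optimal policies, including randomized ones, have the same occupancy $x$, since each such occupancy is a subgradient.

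Suppose that $a\ne a'$ are both optimal. The total $\sum_sx(s,a)$ is at least 1 for an optimal policy starting with $a$, and at most $\gamma/(1-\gamma)$ for one starting with $a'$. This forces $\gamma=1/2$ and $x(s,a)=b(s)$. Likewise $x(s,a')=b(s)$, and as the total occupancy is 2, no other action is used.

Let $\bar T$ be the average of the transition matrices of $a$ and $a'$. The flow equation for $x$ reads $2b=b+b\bar T$, so $b$ is stationary for $\bar T$. The policy that chooses between $a$ and $a'$ by independent fair coins therefore has occupancy $x$, and is optimal. It remains optimal when conditioned on its first two choices being $a$, since that event has positive probability. But its discounted count of $a$ is then at least $3/2$, whereas $\sum_sx(s,a)=1$. This is a contradiction. $\square$

### 5.2 Optimality of the Exponent

**Theorem 4.** *For every $\gamma\in(0,1)$ and $\delta>0$, there is a POMDP and a nonempty open set of rewards such that each of these rewards has $\Lambda(\epsilon)\ge c\,\epsilon^{2+\delta}$ for some $c>0$ and all small $\epsilon$.*

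*Proof.* Choose $n\ge2$ with $n^{-\delta}\le\gamma$. The states are pairs $(y,o)\in\{0,1\}\times\{0,\dots,n-1\}$, starting from $(0,0)$, and only $o$ is observed. Under either action $\pm$, the next $o'$ is uniform, and the next $y'$ equals 1 with probability $(y+o')/n$.

The posterior probability $q_t$ that $y_t=1$ satisfies $q_{t+1}=(q_t+o_{t+1})/n$. So for $t\ge1$ and each integer $0\le j<n^{t-1}$, the event $\{o_t=0,\ q_t=j/n^t\}$ has probability $n^{-t}$.

The actions do not affect the dynamics, so $Q^*(b,+)-Q^*(b,-)=R(b,+)-R(b,-)$. When $o=0$ this is an affine function of $q$. Consider the open set of rewards for which it equals $\alpha(q-q^*)$ with $\alpha>0$ and $0<q^*<1/n$.

For small $\epsilon$, the condition $\gamma\epsilon/10\le\alpha(q-q^*)\le\gamma\epsilon/5$ defines a subinterval of $(0,1/n)$ of length $\gamma\epsilon/(10\alpha)$. Let $t$ be the least index for which $n^{-t}$ is at most this length. The interval then contains a point $j/n^t$, and $n^{-t}=\Theta(\epsilon)$. Lemma 3 with the action $-$, together with (1), gives

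$$\Lambda(\epsilon)\ge\gamma^tn^{-t}\,\frac{\gamma\epsilon}{10}\ge(n^{-t})^{1+\delta}\,\frac{\gamma\epsilon}{10}\ge c\,\epsilon^{2+\delta}.\qquad\square$$

## 6 Conclusion

We compared the gap certified by online POMDP search with the loss of the agent that acts on it. Below discount $1/2$, almost every reward gives a loss at most quadratic in the gap, and no larger exponent holds in general. Above $1/2$, no exponent greater than 1 holds in general, because partial observability permits ties that survive every small change of the rewards. Periodicity or renewing actions restore the quadratic law at large discounts.

Two cases remain open. At $\gamma=1/2$ we have settled the uniqueness of optimal actions, but not the quadratic law. For $\gamma>1/2$, our counterexample tunes the transition probabilities to the discount. Corollary 4 suggests that such tuning is necessary, but we have not proved the law for almost every pair $(\gamma,R)$ in an arbitrary POMDP. Our lower bounds also concern the worst expansion rule, and it would be interesting to know when a particular heuristic such as AEMS2 does better.
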